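# Soundness of VerSAILLE via a Single Loop Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

The soundness theorem of VerSAILLE, due to Teuber, Mitsch and Platzer, transfers infinite-time safety from a control envelope in differential dynamic logic (dL) to a piece-wise Noetherian neural network (NN). It assumes a valid dL contract, an inductive invariant, and a correct controller monitor with fresh post-state variables. If the NN satisfies the monitor throughout the invariant, then the NN can safely replace the envelope. The original proof introduces state reachability formulas and uses two inductions over runs, one of which builds an envelope run for each run of the NN-controlled system.

We prove the same theorem with one observation about a single control step and one application of the loop rule. As in the original, the invariant need not imply the safety condition. Apart from the semantics of dL, we use only its standard coincidence and bound effect properties.

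## 1 Introduction

An NN verifier examines one evaluation of a network, whereas a control system evaluates its network indefinitely. VerSAILLE [1] connects the two through a *control envelope*, a nondeterministic controller already proved safe in dL. Its main theorem [1, Thm. 2] says that one verification query suffices for the NN to inherit that safety.

Two kinds of argument are available for such transfers. The first is *refinement*: show that the envelope can reproduce every run of the implementation. This is the route of [1]. It has to track reachability along runs, and the auxiliary variables of the NN's model must be disregarded when runs are compared. The second is to *reuse the invariant* with which the envelope was proved safe, as in [5]. This needs an invariant that implies the safety condition, which the theorem of [1] does not assume.

We show that a direct invariant argument proves the whole theorem once the invariant is chosen suitably.

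**Overview.** Our invariant says: *the given invariant holds now, and the envelope would be safe forever if it took over now.* The envelope preserves this formula. The query ensures that the NN preserves it too.

**Contribution.**

- We give a short proof of [1, Thm. 2] under its original assumptions, using no lemma of [1]. The argument is half a page long (Appendix A.1).
- We show that the case where the given invariant does not imply safety cannot be avoided by choosing a better real arithmetic invariant (Section 4).

The other theorem in the body of [1] concerns a particular verifier, Mosaic. It is a separate result, which we neither use nor reprove.

**Running Example.** A robot at distance $d$ from a wall chooses its approach speed $v$ at least once per second. It starts with $d\ge1$ and must keep $d>0$.

## 2 Background

We follow the setting of [1]. $\mathrm{FOL}_{\mathbb R}$ is first-order real arithmetic, and $\mathrm{FOL}_{N\mathbb R}$ extends it with symbols for Noetherian functions. No analytic property of these functions will be needed.

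### 2.1 Differential Dynamic Logic

A state $\nu$ assigns a real number to each variable. A hybrid program denotes a relation on states, whose pairs we call *runs*. Programs are built from assignments $x:=e$ and $x:=*$, tests $?Q$, and differential equations, using choice $\cup$, composition $;$ and repetition $^*$. Repetition denotes reflexive-transitive closure.

The formula $[\alpha]P$ holds in $\nu$ if every run of $\alpha$ from $\nu$ ends in a state satisfying $P$. The formula $\langle\alpha\rangle P$ holds if some run does. In particular, $[\alpha;\gamma]P$ is equivalent to $[\alpha][\gamma]P$. A formula is *valid* if it holds in all states.

We use three standard facts.

- **Bound effect.** A run of $\alpha$ changes only the bound variables of $\alpha$, that is, those it assigns or evolves.
- **Coincidence.** The truth of a formula does not depend on variables that do not occur in it.
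- **Loops.** The *unfolding* $[\alpha^*]P\to P\land[\alpha][\alpha^*]P$ is valid. The *loop rule* says that if $J\to[\alpha]J$ is valid, then so is $J\to[\alpha^*]J$.

The first two are from [3] and are restated in [4, Lemmas 2, 4, 5]. The third is immediate from the meaning of $^*$.

A *contract* is a formula
$$C\ \equiv\ \phi\to[\beta^*]\psi,\qquad\text{where }\ \beta\equiv\alpha_{\rm ctl};\alpha_{\rm plant}.$$
An *inductive invariant* for $C$ is a formula $\zeta_s$ such that $\phi\to\zeta_s$ and $\zeta_s\to[\beta]\zeta_s$ are valid [1, App. C.1]. It need not imply $\psi$. For instance, $\mathit{true}$ always qualifies.

**ModelPlex.** Let $x=(x_1,\dots,x_n)$ list the bound variables of $\alpha_{\rm ctl}$, and let $x^+=(x_1^+,\dots,x_n^+)$ name their values after a control step. Assignments and equations between vectors are read componentwise. The variables $x^+$ are *fresh*: they occur neither in $C$ nor in $\zeta_s$. This convention is implicit in [1], and the theorem is false without it (Section 4).

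A correct *controller monitor* [2] is a formula $\zeta_c$ for which the following is valid:
$$\zeta_c\to\langle\alpha_{\rm ctl}\rangle\,x=x^+.\tag{1}$$

**Running Example.** Take $\phi\equiv d\ge1$, $\psi\equiv d>0$, and
$$\alpha_{\rm ctl}\equiv v:=*;\ ?(0\le2v\le d),\qquad \alpha_{\rm plant}\equiv c:=0;\ (d'=-v,\ c'=1\ \&\ c\le1).$$
Each round retains at least half the distance, so the contract is valid. The formula $\zeta_s\equiv d\ge0$ is an inductive invariant that does not imply $\psi$. A correct monitor is $\zeta_c\equiv 0\le2v^+\le d$.

### 2.2 Neural Network Verification

A *piece-wise Noetherian NN* $g:\mathbb R^m\to\mathbb R^n$ is a finite composition of affine maps and activations. The affine maps have coefficients representable in $\mathrm{FOL}_{N\mathbb R}$. Each activation has the form
$$f(u)=\sum_{i=1}^s\mathbf 1_{q_i}(u)\,f_i(u),$$
with Noetherian $f_i$ and $q_i\in\mathrm{FOL}_{N\mathbb R}$. The network reads state variables $z=(z_1,\dots,z_m)$, which may overlap with $x$ but not with $x^+$.

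**Definition 1 (Query and Sound Verifier).** A *query* is a formula $p\in\mathrm{FOL}_{\mathbb R}$ whose free variables are among $z,x^+$. A verifier is *sound* if it answers `unsat` for $p$ on $g$ only when $p(a,g(a))$ is false for every $a\in\mathbb R^m$.

The NN enters dL through its *nondeterministic mirror* [1, Def. 16]:
$$\alpha_g\ \equiv\ x^+:=*;\ \ ?\kappa_g;\ \ x:=x^+.\tag{2}$$
Here $\kappa_g\in\mathrm{FOL}_{N\mathbb R}$ is any formula that holds in $\nu$ exactly when $\nu(x^+)=g(\nu(z))$. Such a formula always exists (Lemma 3).

## 3 Soundness: One Invariant for Envelope and Network

The proof turns on the following question:

> Which formula follows from $\phi$, implies $\psi$, and survives one round of the NN-controlled system?

**Summary of the Proof.** The answer is
$$J\ \equiv\ \zeta_s\land[\beta^*]\psi.\tag{3}$$
Both conjuncts hold initially and survive a round of the envelope. The second yields safety. The first places the state where the NN has been verified.

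In such a state, once the mirror has written the NN's output into $x^+$, its final assignment $x:=x^+$ has exactly the effect of a run of $\alpha_{\rm ctl}$. Writing into $x^+$ does not affect $J$. So $J$ also survives a round controlled by the NN.

**Running Example.** Let $g(d)=\frac12\bigl(\mathrm{ReLU}(d)-\mathrm{ReLU}(d-2)\bigr)$. This network violates the monitor for $d<0$. For $d\ge0$ we have $2g(d)=\min(d,2)\in[0,d]$, so the query $\zeta_s\land\neg\zeta_c$ has no solution on $g$. Here $J$ is equivalent to $d>0$. In general, $J$ never has to be computed or given to the verifier.

**Theorem 2 (Soundness, [1, Thm. 2]).** *Suppose the contract $\phi\to[(\alpha_{\rm ctl};\alpha_{\rm plant})^*]\psi$ is valid. Let $\zeta_s\in\mathrm{FOL}_{\mathbb R}$ be an inductive invariant for it, and let $\zeta_c\in\mathrm{FOL}_{\mathbb R}$ be a correct controller monitor with fresh post-state variables $x^+$. Let $g$ be a piece-wise Noetherian NN on which a sound verifier answers* `unsat` *for the query $\zeta_s\land\neg\zeta_c$. Then the following formula is valid:*
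$$\phi\to[(\alpha_g;\alpha_{\rm plant})^*]\psi.$$

The complete proof is in Appendix A.1.

## 4 Evaluation

**Comparison with the Original Proof.** The table matches the steps of [1, App. C.1] with ours. The construction of the mirror is essentially unchanged. The saving is in the safety argument.

| Task | Proof in [1] | This proof |
|---|---|---|
| Express the NN in dL | Lemmas 15, 17 | Lemma 3 |
| Stay within $\zeta_s$ | State reachability formulas (Def. 18) and an induction (Lemma 19) | First conjunct of $J$ |
| Inherit safety | A second induction, building an envelope run (Thm. 21) | Second conjunct of $J$ and the loop rule |
| Use the verifier's answer | Lemma 23 and the step case of Thm. 21 | Lemma 4 |

The proof of [1, Thm. 21] treats a run of the mirror as a run of $\alpha_{\rm ctl}$. This is correct only up to the values of $x^+$, which the mirror overwrites and the envelope leaves alone. We avoid the discrepancy by starting the envelope's step *after* $x^+$ has been written.

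**Role of the Assumptions.** If $\zeta_s$ implies $\psi$, one can take $J\equiv\zeta_s$. However, there are valid contracts to which Theorem 2 applies and for which no inductive invariant in $\mathrm{FOL}_{\mathbb R}$ implies $\psi$ (Example 5). The second conjunct of (3) covers these. Freshness of $x^+$ cannot be dropped (Example 6).

## 5 Related Work

**Monitors and Invariants.** Theorem 2 and the mirror are due to Teuber, Mitsch and Platzer [1]. Condition (1), and its reading as a transition of the model, come from ModelPlex [2]. Monitor guarantees are phrased through the invariant of a safety proof in [11].

The closest later work is by Teuber, Lohar and Beckert [5], who treat perturbed controllers. With trivial perturbations, their Theorem 2 gives the case of our Theorem 2 in which $\zeta_s$ is the invariant that proved the contract, and hence implies $\psi$. They already combine the loop rule with monitors, and our Lemma 4 is related to the pullback axiom they derive for diamond formulas. Our argument needs neither that axiom nor the extra assumption on $\zeta_s$.

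**Refinement.** Differential refinement logic [8, 4] compares the runs of two programs. Prebet, Teuber and Platzer [6] use it in a case study, with a refinement relaxed to ignore auxiliary variables, and invoke [1, Thm. 2] for the NN itself. Prebet and Platzer [7] give general principles for conditional refinements and auxiliary variables, proved by induction on program contexts. None of these principles is needed here.

**Weakest Invariants.** Using $[\beta^*]\psi$ as a loop invariant is a classical device from completeness proofs for Hoare logic and dynamic logic [9, 10]. We claim no novelty for it. Our contribution is the observation that, conjoined with $\zeta_s$, it replaces the reachability and refinement arguments of [1].

## 6 Conclusion and Future Work

VerSAILLE is sound because a verified NN preserves the formula $\zeta_s\land[\beta^*]\psi$. Checking this involves one control step and no comparison of longer runs.

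**Future Work.** Daggitt et al. [12] point out that VerSAILLE joins its dL proof and its NN verification result on paper. Lemma 4 isolates the step that a mechanized connection would have to check.

## References

[1] S. Teuber, S. Mitsch, A. Platzer. Provably safe neural network controllers via differential dynamic logic. *NeurIPS*, 2024. arXiv:2402.10998.

[2] S. Mitsch, A. Platzer. ModelPlex: verified runtime validation of verified cyber-physical system models. *Formal Methods in System Design* 49:33–74, 2016.

[3] A. Platzer. A complete uniform substitution calculus for differential dynamic logic. *Journal of Automated Reasoning* 59(2):219–265, 2017.

[4] E. Prebet, A. Platzer. Uniform substitution for differential refinement logic. *IJCAR*, 2024. arXiv:2404.16734.

[5] S. Teuber, D. Lohar, B. Beckert. Of good demons and bad angels: guaranteeing safe control under finite precision. arXiv:2507.22760, 2025.

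[6] E. Prebet, S. Teuber, A. Platzer. Verification of autonomous neural car control with KeYmaera X. arXiv:2504.03272, 2025.

[7] E. Prebet, A. Platzer. Refactoring-as-propositions: proved refactoring of hybrid systems via proved refinements. arXiv:2605.15001, 2026.

[8] S. M. Loos, A. Platzer. Differential refinement logic. *LICS*, 2016.

[9] S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM Journal on Computing* 7(1):70–90, 1978.

[10] D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.

[11] S. Mitsch, A. Platzer. Verified runtime validation for partially observable hybrid systems. arXiv:1811.06502, 2018.

[12] M. L. Daggitt, E. Komendantskaya, A. Sirman, A. Bruni, S. Teuber, J. Smart, G. Passmore. Compositional neural-cyber-physical system verification in the interactive theorem prover of your choice. arXiv:2605.02790, 2026.

[13] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

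## A Proofs

### A.1 Proofs for Section 3

The first lemma only confirms that the program (2) exists. It is the usual layer-by-layer encoding, as in [1].

**Lemma 3 (Existence of the Mirror).** *The graph of a piece-wise Noetherian NN is definable in $\mathrm{FOL}_{N\mathbb R}$.*

*Proof.* The graph of an affine layer is defined by $y=Wu+b$, and that of an activation by
$$\bigvee_{A\subseteq\{1,\dots,s\}}\Bigl(\bigwedge_{i\in A}q_i(u)\ \land\ \bigwedge_{i\notin A}\neg q_i(u)\ \land\ y=\sum_{i\in A}f_i(u)\Bigr).$$
If $G$ and $H$ define the graphs of two maps, then $\exists w\,(G(u,w)\land H(w,y))$ defines the graph of their composition. ∎

**Lemma 4 (One Step).** *Under the assumptions of Theorem 2, the formula*
$$\zeta_s\land[\alpha_{\rm ctl}]P\ \to\ [\alpha_g]P$$
*is valid for every dL formula $P$ in which $x^+$ does not occur.*

*Proof.* Let $\nu\models\zeta_s\land[\alpha_{\rm ctl}]P$. Consider a run of $\alpha_g$ from $\nu$ to $\mu$, and let $\tilde\nu$ be its state at the test $?\kappa_g$.

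1. The states $\nu$ and $\tilde\nu$ differ only in $x^+$. By coincidence, $\tilde\nu\models\zeta_s\land[\alpha_{\rm ctl}]P$.
2. The test succeeds, so $\tilde\nu(x^+)=g(\tilde\nu(z))$. Since $\tilde\nu\models\zeta_s$ and the verifier soundly answered `unsat`, we get $\tilde\nu\models\zeta_c$.
3. By (1), $\alpha_{\rm ctl}$ has a run from $\tilde\nu$ to a state satisfying $x=x^+$. By bound effect, this run changes only $x$. Its final state is therefore $\tilde\nu$ with $x^+$ copied into $x$, which is $\mu$.

Steps 1 and 3 give $\mu\models P$. ∎

**Proof of Theorem 2.** Let $J\equiv\zeta_s\land[\beta^*]\psi$. The contract and the initial condition on $\zeta_s$ give $\phi\to J$. Unfolding gives $J\to\psi$, and together with $\zeta_s\to[\beta]\zeta_s$ it gives $J\to[\beta]J$.

The variables $x^+$ do not occur in $P\equiv[\alpha_{\rm plant}]J$. Hence both of the following implications are valid, the second by Lemma 4:
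$$J\ \to\ \zeta_s\land[\alpha_{\rm ctl}][\alpha_{\rm plant}]J\ \to\ [\alpha_g][\alpha_{\rm plant}]J.$$
The loop rule yields $J\to[(\alpha_g;\alpha_{\rm plant})^*]J$. Combining this with $\phi\to J$ and $J\to\psi$ proves the theorem. ∎

**Variants.** The appendix of [1] has two other formulations, and the same argument covers both.

- In [1, Thm. 21], $\kappa_g$ is replaced by a controller description $\kappa$ for which $\zeta_s\land\kappa\to\zeta_c$ is valid, and $\zeta_s$ is only required to hold in reachable states: $\phi\to[\beta^*]\zeta_s$. Step 2 of Lemma 4 is then immediate. Take $J\equiv[\beta^*](\zeta_s\land\psi)$. It follows from $\phi$, and by unfolding it implies $\zeta_s$, $\psi$ and $[\beta]J$. The rest is unchanged.
- In [1, Lemma 17], the mirror is described as a program that sets $x$ to $g(z)$ and changes nothing else. Its final state differs from that of (2) only in $x^+$. By coincidence, Lemma 4 and hence Theorem 2 hold for such a program too.

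### A.2 Proofs for Section 4

**Example 5 (No Arithmetic Invariant Implies Safety).** Consider the contract
$$y=0\ \to\ \bigl[\bigl((u:=1\cup u:=-1);\ y:=y+u\bigr)^*\bigr]\ 2y\ne1.$$
It is valid because $y$ remains an integer. Theorem 2 applies with $\zeta_s\equiv\mathit{true}$ and $\zeta_c\equiv(u^+)^2=1$ to any piece-wise Noetherian NN verified to have outputs in $\{-1,1\}$.

Let $\zeta\in\mathrm{FOL}_{\mathbb R}$ be any inductive invariant, and let $Y$ be the set of values of $y$ in states satisfying $\zeta$. Then $Y$ contains $0$ and is closed under adding $\pm1$. By quantifier elimination [13], $Y$ is a finite union of points and intervals. Being unbounded, it contains a half-line, and closure under $\pm1$ gives $Y=\mathbb R$. So $\zeta$ does not imply $2y\ne1$.

**Example 6 (Freshness Is Necessary).** Take $\alpha_{\rm ctl}\equiv x:=1$, $\alpha_{\rm plant}\equiv\ ?\mathit{true}$, and $\phi\equiv\psi\equiv(x^+=0)$. Let $\zeta_s\equiv\mathit{true}$ and $\zeta_c\equiv(x^+=1)$, and let $g$ be constantly $1$. The contract and (1) are valid, and the query has no solution on $g$. Yet the mirror sets $x^+$ to $1$ and violates $\psi$.
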